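# Convergence of augmented Lagrangian multipliers in Banach spaces: exact conditions on the cone and the Sobolev case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multipliers of the doubly augmented Lagrangian method and of its two inexact versions. The problems are convex, have a KKT pair, and have finitely many constraints in a closed convex cone $K$ of a uniformly convex and uniformly smooth Banach space. The multipliers converge weakly for all such problems and all bounded regularization parameters if and only if the duality mapping, restricted to $K^*$ and tested against $K^*$, is weakly sequentially continuous. They converge in norm in the same generality if and only if $K^*$ is locally compact. We prove that the first condition holds for pointwise inequality constraints in the Sobolev spaces $W^{\ell,p}$, for all integers $\ell\ge1$ and all $1<p<\infty$, when the dual regularization has exponent $p/(p-1)$. For the cone of nonnegative functions on a bounded Lipschitz domain of $\mathbb R^d$, the second condition holds exactly when $\ell p>d$.

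**Keywords:** Augmented Lagrangian, cone-constrained optimization, duality mapping, Sobolev spaces.
**2020 Mathematics Subject Classification:** 90C25, 90C48, 47H05, 46E35.

## 1 Introduction

The subject of this paper is the convex problem

$$\min g(x)\quad\text{s.t.}\quad -G_j(x)\in K_j\qquad(1\le j\le m),\tag{1}$$

where $g:B_0\to\mathbb R$ and $G_j:B_0\to B_j$. The real Banach space $B_0$ is reflexive, the spaces $B_1,\dots,B_m$ are uniformly convex and uniformly smooth, and $K_j\subset B_j$ is a closed convex cone. We ask when the multipliers produced by the augmented Lagrangian method converge.

In finite dimension, Rockafellar [17] proved that they do whenever a KKT pair exists. The method was extended to cones in Hilbert spaces in [19], and to the nonnegative cone of $L^p$ in [5] and [10]. Iusem and Gárciga Otero [11] treated general cones, regularizing the dual variables with $\frac1r\|y\|^r$ and allowing relative errors. They proved that the iterates are bounded and that their weak accumulation points are optimal. They obtained weak convergence of the whole sequence in two cases: Hilbert spaces with $r=2$, and $\ell_p$ with $r=p/(p-1)$.

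In these two cases the duality mapping is weakly sequentially continuous. This hypothesis recurs in the theory of proximal methods in Banach spaces (see [1], [12] and, more recently, [16]). For $p\ne2$ it fails in $L^p$ [15], and also in the Sobolev spaces of integer order, which are the natural constraint spaces for obstacle and state constraints. One can force convergence by changing the iteration, as in [7]. One can also penalize in $L^2$ and study accumulation points, as in [13]. Neither approach describes the sequence generated in [11].

The hypothesis just mentioned ignores the cone. The multipliers, however, lie in or approach the dual cone $K^*$, which may be a very small part of the dual space. We obtain two results from this observation. Throughout, the data are convex and differentiable, a KKT pair exists, and the regularization parameters are bounded.

The first result is weak convergence of the whole multiplier sequence for pointwise inequality constraints in $W^{\ell,p}(\Omega;\mathbb R^N)$, with $r=p/(p-1)$ (Corollary 1). Here $\ell\ge1$ is any integer, $p\in(1,\infty)$, and $\Omega\subset\mathbb R^d$ is any open set. The inequalities must be locally strictly feasible in the sense of Section 4. They may be matrix valued, and they may involve derivatives of order less than $\ell$.

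The second result determines all the cones for which convergence is guaranteed (Theorem 4). Weak convergence for all problems and parameters is equivalent to a continuity property (W) of the duality mapping on $K^*$. Norm convergence is equivalent to local compactness of $K^*$. The counterexamples have a $C^1$ objective on $\ell_2$, linear constraints, exactly solved subproblems, and parameters that we choose decreasing to zero. They use one constraint for norm convergence and two for weak convergence.

Two groups of ideas are borrowed. For scalar equations of second order, the compactness behind the first result is due to Murat [14] and to Boccardo and Murat [4]. Our proof for arbitrary order uses a splitting in the manner of Fonseca, Müller and Pedregal [6]. The device of turning a trajectory slowly from one direction to the next comes from the Hilbert space examples of Baillon [3], Güler [8] and Hundal [9]. Here it must be carried out inside an arbitrary given cone.

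## 2 Preliminary results

We write $\rightharpoonup$ for weak convergence and $N_C$ for the normal cone to a convex set $C$. For a strictly convex and Fréchet differentiable function $F$ on a reflexive space, put

$$D_F(z',z)=F(z')-F(z)-\langle F'(z),z'-z\rangle,\qquad \nu_F(z,t)=\inf_{\|z'-z\|=t}D_F(z',z).$$

Then

$$\langle F'(z)-F'(z'),z'-\bar z\rangle=D_F(\bar z,z)-D_F(\bar z,z')-D_F(z',z).\tag{2}$$

We use the conditions of [11]:

H1: For each $\bar z$, the sublevel sets of $D_F(\bar z,\cdot)$ are bounded.

H2: For each $t>0$, $\nu_F(\cdot,t)$ is bounded away from zero on bounded sets.

H3: $F'$ is uniformly continuous on bounded sets.

H4: $F'$ is surjective.

H5: $F'$ is weakly sequentially continuous.

Condition H2 gives

$$D_F(z_k',z_k)\to0\ \text{ and }\ \{z_k\}\text{ bounded}\quad\Longrightarrow\quad \|z'_k-z_k\|\to0.\tag{3}$$

Condition H3 gives $D_F(z',z)=o(\|z'-z\|)$, uniformly on bounded sets.

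Let $B$ be uniformly convex and uniformly smooth, and let $r>1$. The function $h_r(y)=\frac1r\|y\|^r$ on $B^*$ satisfies H1–H4, and these conditions pass to separable sums on product spaces ([10], Propositions 2 and 3). If $H$ is a sum of such powers and $Z$ is a nonempty closed convex set, the Bregman projection $\Pi_Z(y)=\operatorname{argmin}_{y'\in Z}D_H(y',y)$ is characterized by

$$\langle H'(\Pi_Z(y))-H'(y),\,y'-\Pi_Z(y)\rangle\ge0\qquad(y'\in Z).\tag{4}$$

Adding two instances of (4) and using (3) shows that $\Pi_Z$ is norm continuous.

Let $K\subset B$ be a closed convex cone, with dual cone $K^*=\{y\in B^*:\langle y,u\rangle\ge0\ \ \forall u\in K\}$. We call $K^*$ *locally compact* if its intersection with the closed unit ball is norm compact. We say that $(K,r)$ has *property* (W) if

$$y_k\in K^*,\ \ y_k\rightharpoonup y\quad\Longrightarrow\quad\langle h_r'(y_k),\zeta\rangle\to\langle h_r'(y),\zeta\rangle\ \text{ for all }\zeta\in K^*.\tag{W}$$

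**Proposition 1.** *If $K^*$ is locally compact, then $(K,r)$ has property* (W) *for every $r>1$. Otherwise it has property* (W) *for at most one $r$.*

**Proof.** In the first case, weakly convergent sequences in $K^*$ converge in norm. In the second case, some sequence $y_k\rightharpoonup y$ in $K^*$ has no norm convergent subsequence. After adding a fixed element of $K^*$, we may suppose that $y\neq0$. By uniform convexity, we may also suppose that $\|y_k\|\to\nu>\|y\|$. If $(K,q)$ has property (W) and $r\ne q$, then the identity $h_r'=\|\cdot\|^{r-q}h_q'$ gives

$$\langle h_r'(y_k),y\rangle\to\nu^{r-q}\|y\|^q\ne\|y\|^r=\langle h_r'(y),y\rangle.\qquad\square$$

We shall also need the following extension theorem of Azagra and Mudarra [2].

**Theorem 1.** *Let $X$ be a compact subset of a Hilbert space, and let $g_0$ and $\xi$ be continuous on $X$, with real and vector values respectively. Suppose that $g_0(x')\ge g_0(x)+\langle\xi(x),x'-x\rangle$ for all $x,x'\in X$, with equality only if $\xi(x)=\xi(x')$. Then there is a convex $C^1$ function $g$ on the whole space with $g=g_0$ and $g'=\xi$ on $X$.*

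## 3 The problem and the algorithms

As in [11], we assume throughout:

(A1) $g$ is convex, and each $G_j$ is convex for the order defined by $K_j$.

(A2) $g$ and the $G_j$ are Fréchet differentiable.

Fix $r_j>1$, and let $f:B_0\to\mathbb R$ be strictly convex and satisfy H1–H4. Put

$$Y=\prod_{j=1}^mB_j^*,\qquad C=\prod_{j=1}^mK_j^*,\qquad H(y)=\sum_{j=1}^mh_{r_j}(y_j),\qquad F(x,y)=f(x)+H(y).$$

With $G=(G_1,\dots,G_m)$, the operator

$$T(x,y)=\big(g'(x)+G'(x)^*y,\ -G(x)+N_C(y)\big)$$

is maximal monotone. Its zeroes are the KKT pairs of (1), that is, the saddle points of $g(x)+\langle y,G(x)\rangle$ on $B_0\times C$ ([11], Proposition 5 and its proof). In particular, if $(x,y)$ and $(x',y')$ are KKT pairs, then so is $(x,y')$.

Given $z^k=(x^k,y^k)$ and $\lambda_k>0$, put $M_j(x)=h'_{r_j}(y_j^k)+\lambda_k^{-1}G_j(x)$ and $s_j=r_j/(r_j-1)$. The *exact doubly augmented Lagrangian method* computes

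$$x^{k+1}=\operatorname{argmin}_x\Big\{g(x)+\lambda_k\sum_j\tfrac1{s_j}\,d(M_j(x),-K_j)^{s_j}+\lambda_kD_f(x,x^k)\Big\},$$

$$h'_{r_j}(y_j^{k+1})=M_j(x^{k+1})-P_{-K_j}\big(M_j(x^{k+1})\big),$$

where $P_{-K_j}$ is the metric projection. The new iterate is the unique solution of

$$\lambda_k[F'(z^k)-F'(z^{k+1})]\in T(z^{k+1}).\tag{5}$$

Algorithms I and II of [11] solve the minimization inexactly. We need only the following description of them ([11], Propositions 8 and 9). Step $k$ produces $\tilde z^k=(\tilde x^k,\tilde y^k)\in B_0\times C$ and $v^k\in T(\tilde z^k)$, subject to the conditions below.

**Algorithm I** ($0\le\sigma\le1$). The error $e^k=\lambda_k[F'(z^k)-F'(\tilde z^k)]-v^k$ satisfies

$$\|e^k\|\le\sigma\lambda_k\begin{cases}D_F(\tilde z^k,z^k)&\text{if }\|\tilde z^k-z^k\|<1,\\ \nu_F(z^k,1)&\text{otherwise,}\end{cases}$$

and $z^{k+1}$ minimizes $D_F(\cdot,z^k)$ on the hyperplane $\{z:\langle v^k,z-\tilde z^k\rangle=0\}$.

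**Algorithm II** ($0\le\sigma<1$). One has $F'(z^{k+1})=F'(z^k)-\lambda_k^{-1}v^k$ and $D_F(\tilde z^k,z^{k+1})\le\sigma D_F(\tilde z^k,z^k)$.

For $\sigma=0$ both algorithms reduce to (5). If either one stops, it does so at an optimal pair ([11], Theorem 4). By a *run* we mean an infinite sequence generated by one of them, with $\{\lambda_k\}$ bounded, for a problem that has a KKT pair. The next facts come from [10]. We include a proof because [11] does not state all of them.

**Proposition 2.** *For every run,*

*i) $D_F(\bar z,z^k)$ is nonincreasing for each KKT pair $\bar z$,*

*ii) $\{z^k\}$ is bounded and $\|\tilde z^k-z^k\|\to0$,*

*iii) all weak accumulation points of $\{z^k\}$ are KKT pairs.*

**Proof.** By monotonicity, $\langle v^k,\tilde z^k-\bar z\rangle\ge0$. For Algorithm II,

$$D_F(\bar z,z^k)-D_F(\bar z,z^{k+1})=\lambda_k^{-1}\langle v^k,\tilde z^k-\bar z\rangle+D_F(\tilde z^k,z^k)-D_F(\tilde z^k,z^{k+1})\ge(1-\sigma)D_F(\tilde z^k,z^k).$$

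With H1 and (3), this gives (i), (ii) and $\|z^{k+1}-z^k\|\to0$. Then $v^k\to0$ by H3.

For Algorithm I, the error criterion and the convexity of $D_F(\cdot,z^k)$ give $\|e^k\|\,\|\tilde z^k-z^k\|\le\lambda_kD_F(\tilde z^k,z^k)$. Hence

$$\langle v^k,z^k-z^{k+1}\rangle=\langle v^k,z^k-\tilde z^k\rangle\ge\lambda_kD_F(z^k,\tilde z^k).\tag{6}$$

So the hyperplane separates $z^k$ from $\bar z$, and $D_F(\bar z,z^{k+1})\le D_F(\bar z,z^k)-D_F(z^{k+1},z^k)$. It follows that (i) holds, that $\{z^k\}$ and $\{e^k/\lambda_k\}$ are bounded, and that $\|z^{k+1}-z^k\|\to0$. By (2) and monotonicity,

$$D_F(\bar z,\tilde z^k)\le D_F(\bar z,z^k)+\lambda_k^{-1}\|e^k\|\,\|z^k-\bar z\|.$$

Thus $\{\tilde z^k\}$ and $\{v^k/\lambda_k\}$ are bounded. Now (6) and (3) yield $\|\tilde z^k-z^k\|\to0$, and again $v^k\to0$.

In both cases, (iii) follows from the maximal monotonicity of $T$. □

## 4 Cones in Sobolev spaces

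Let $\Omega\subset\mathbb R^d$ be open, let $\ell\ge1$ be an integer, and take $1<p<\infty$ and $q=p/(p-1)$. Let $B$ be a closed subspace of $W^{\ell,p}(\Omega;\mathbb R^N)$ that contains $C_c^\infty(\Omega;\mathbb R^N)$. Write $\mathbf Du=(\partial^\alpha u)_{|\alpha|\le\ell}$ and

$$\|u\|^p=\int_\Omega|\mathbf Du|^p,$$

where $|\cdot|$ is a smooth and strictly convex norm on the finite dimensional space in which $\mathbf Du$ takes its values. Then $B$ is uniformly convex and uniformly smooth. The gradient $a$ of $\frac1p|\cdot|^p$ is continuous and strictly monotone. The inverse of $h_q'$ is the operator $\mathcal A$ given by

$$\langle\mathcal Au,\varphi\rangle=\int_\Omega a(\mathbf Du)\cdot\mathbf D\varphi.$$

For $p\neq2$ and the usual choice $|\xi|^p=\sum_i|\xi_i|^p$, no $h_r$ satisfies H5. To see this, take $0\le\chi\in C_c^\infty(\Omega)$ with $\chi\neq0$, and a smooth 1-periodic function $\psi$ with $c=\int_0^1|\psi^{(\ell)}|^{p-2}\psi^{(\ell)}\ne0$. The functions $u_k(\omega)=k^{-\ell}\chi(\omega)\psi(k\omega_1)$, placed in the first component, tend weakly to zero. But $y_k=\mathcal Au_k$ tends weakly to the nonzero functional $\varphi\mapsto c\int\chi^{p-1}\partial_1^\ell\varphi_1$, while $h_r'(y_k)\rightharpoonup0$.

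We show next that such oscillations cannot occur in the dual of a cone satisfying the following condition.

(S) For each compact $Q\subset\Omega$ there is $w_Q\in B$ such that $w_Q+\varphi\in K$ for all smooth $\varphi$ supported in $Q$ with $\|\varphi\|_{C^{\ell-1}}\le1$.

Condition (S) holds for $K=\{u:u(\omega)\in K_0\text{ a.e.}\}$ whenever $K_0\subset\mathbb R^N$ is a closed convex cone with an interior point. For $w_Q$, take a large multiple of that point times a cutoff function. This covers nonnegativity, second order cone constraints and semidefinite constraints. Condition (S) also holds for the gradient constraint $K=\{(u_1,u_2):|\nabla u_2|\le u_1\}$ when $\ell\ge2$.

**Theorem 2.** *Let $K\subset B$ be a closed convex cone satisfying* (S). *If $y_k\in K^*$ and $y_k\rightharpoonup y$, then $h_q'(y_k)\to h_q'(y)$ weakly in $B$ and strongly in $W^{\ell,t}_{\rm loc}$ for every $1\le t<p$. In particular, $(K,q)$ has property* (W).

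**Proof.** The sequence $u_k=h_q'(y_k)$ is bounded, so we may suppose that $u_k\rightharpoonup u$. It suffices to prove that $\mathbf Du_k\to\mathbf Du$ locally in measure. Indeed, then $a(\mathbf Du_k)\rightharpoonup a(\mathbf Du)$ in $L^q$, so that $\mathcal Au=y$, and the assertions follow for the whole sequence. We may pass to subsequences freely.

Fix $0\le\eta\in C_c^\infty(\Omega)$, and take $\chi\in C_c^\infty(\Omega)$ equal to 1 near the support of $\eta$. Applying $y_k\in K^*$ to $w_Q\pm\varphi$, with $Q=\operatorname{supp}\chi$, and mollifying, we obtain a constant $c$ such that

$$|\langle y_k,\varphi\rangle|\le c\,\|\varphi\|_{C^{\ell-1}}\tag{7}$$

for all $k$ and all $\varphi\in W^{\ell,p}\cap C^{\ell-1}$ supported in $\operatorname{supp}\eta$.

*Step 1: splitting.* The Bessel potential $\mathcal G=(I-\Delta)^{-\ell/2}$ is an isomorphism of $L^s(\mathbb R^d)$ onto $W^{\ell,s}(\mathbb R^d)$ for every $s\in(1,\infty)$ ([18], Chapter V, Theorem 3). Write $\chi(u_k-u)=\mathcal G\gamma_k$, with $\{\gamma_k\}$ bounded in $L^p$. We may suppose that

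$$\tau(M)=\lim_k\int_{\{|\gamma_k|>M\}}|\gamma_k|^p$$

exists for every integer $M$. These numbers decrease to a limit $\tau_\infty$. Choose $M_k\to\infty$ so slowly that $\int_{\{|\gamma_k|>M_k\}}|\gamma_k|^p\to\tau_\infty$, and put

$$\varphi_k=\mathcal G\big(\gamma_k\mathbf 1_{\{|\gamma_k|\le M_k\}}\big).$$

For $1<s<p$ we have $\gamma_k\mathbf 1_{\{|\gamma_k|>M_k\}}\to0$ in $L^s$. Hence $\varphi_k\rightharpoonup0$ in $W^{\ell,p}(\mathbb R^d)$, and

$$\mathbf D\varphi_k-(\mathbf Du_k-\mathbf Du)\to0\quad\text{in measure on }\operatorname{supp}\eta.\tag{8}$$

Fix $p_1>\max\{p,d\}$. For each $\varepsilon>0$ there is a decomposition

$$\varphi_k=\varphi_k'+\varphi_k'',\qquad \{\varphi_k'\}\text{ bounded in }W^{\ell,p_1},\qquad\limsup_k\|\varphi_k''\|_{W^{\ell,p}}\le\varepsilon.\tag{9}$$

Namely, take $\varphi_k'=\mathcal G(\gamma_k\mathbf 1_{\{|\gamma_k|\le M\}})$, with $M$ so large that $\tau(M)-\tau_\infty$ is small.

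*Step 2: $\langle y_k,\eta\varphi_k\rangle\to0$.* Fix $\varepsilon$ and use (9). Since $p_1>d$, every subsequence has a further one along which $\varphi_k'$ converges to some $\varphi'$, locally in $C^{\ell-1}$ and weakly in $W^{\ell,p}$. Then $\varphi_k''\rightharpoonup-\varphi'$, so that $\|\varphi'\|_{W^{\ell,p}}\le\varepsilon$. In the identity

$$\langle y_k,\eta\varphi_k\rangle=\langle y_k,\eta(\varphi_k'-\varphi')\rangle+\langle y_k,\eta(\varphi_k''+\varphi')\rangle,$$

the first term tends to zero by (7). The second is eventually bounded by a fixed multiple of $\varepsilon$. As $\varepsilon$ is arbitrary, the claim follows.

*Step 3: monotonicity.* The sequence $b_k=a(\mathbf Du_k)-a(\mathbf Du)$ is bounded in $L^q$. Step 2 and $\varphi_k\rightharpoonup0$ give

$$\int b_k\cdot\mathbf D(\eta\varphi_k)=\langle y_k-\mathcal Au,\eta\varphi_k\rangle\to0.$$

By Rellich's theorem, $\mathbf D(\eta\varphi_k)-\eta\mathbf D\varphi_k\to0$ in $L^p$. Therefore $\int\eta\, b_k\cdot\mathbf D\varphi_k\to0$.

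Choose sets $E_k$ whose measures tend to zero and outside which the convergence in (8) is uniform. By (9) and Hölder's inequality, $\|\mathbf D\varphi_k\|_{L^p(E_k)}\to0$. Consequently,

$$\int_{\Omega\setminus E_k}\eta\,\big[a(\mathbf Du_k)-a(\mathbf Du)\big]\cdot(\mathbf Du_k-\mathbf Du)\to0.$$

The integrand is nonnegative, so it tends to zero almost everywhere along a subsequence. Since $a$ is continuous and strictly monotone, $\mathbf Du_k\to\mathbf Du$ almost everywhere on $\{\eta>0\}$. As $\eta$ is arbitrary, the proof is complete. □

## 5 Construction of nonconvergent runs

In this section $B$ is any uniformly convex and uniformly smooth space. We take $B_j=B$, $K_j=K$ and $r_j=r$ for all $j$, and we write $D=D_H$ and $h=h_r$.

### 5.1 Chains

Fix $\bar y\in C$ and a finite dimensional subspace $L\subset Y$. A *chain* is a finite or infinite sequence $y^0,y^1,\dots$ in $C$, together with functionals $a_k\in Y^*$ vanishing on $L$ and numbers $\delta_k>0$ ($k\ge1$), such that

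$$H'(y^{k-1})-H'(y^k)-a_k\in N_C(y^k),\tag{10}$$

$$\langle a_k,y^k-y\rangle>\delta_k\quad\text{for }y=\bar y\text{ and for }y=y^i,\ i>k.\tag{11}$$

By (2), $D(\bar y,y^k)$ is nonincreasing, so every chain is bounded. The *cell* of a finite chain is the set

$$U=\{y:\langle a_k,y^k-y\rangle>\delta_k\text{ for all }k\}.$$

It is weakly open and invariant under translations by $L$.

**Lemma 1.** *Suppose that all weak accumulation points of an infinite chain lie in $\bar y+L$. Then there exist a convex $C^1$ function $g$ on $\ell_2$, a compact linear map $G:\ell_2\to B^m$ and parameters $\lambda_k\downarrow0$ with the following properties. Problem (1) has the KKT pair $(0,\bar y)$. The exact method with $f=\frac12\|\cdot\|^2$, started at $(0,y^0)$, has the chain as its multiplier sequence.*

**Proof.** Let $R$ be the diameter of $\{\bar y,y^0,y^1,\dots\}$. Choose $\rho_k>0$ with $\rho_k\to0$ and $\rho_k^2\le\delta_k/4$. Then choose $\mu_k\downarrow0$ such that

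$$\mu_k\|a_k\|\le2^{-k}\rho_k,\qquad\mu_k(R\|a_k\|+\delta_k)<\mu_i\delta_i/4\quad(i<k).\tag{12}$$

Let $\{\mathbf e_k\}$ be the unit vector basis of $\ell_2$. The formula $G\mathbf e_k=-\mu_ka_k/\rho_k$ defines a compact operator. Put $x^0=0$ and, for $k\geq1$,

$$x^k=\rho_k\mathbf e_k,\qquad g_k=\mu_k\big(\langle a_k,y^k\rangle-\delta_k/2\big),\qquad\xi_k=-G^*y^k+\mu_k(x^{k-1}-x^k).$$

Put also $x^\infty=0$, $y^\infty=\bar y$, $g_\infty=0$ and $\xi_\infty=-G^*\bar y$. Since $G^*$ is compact and vanishes on $L$, we have $(x^k,g_k,\xi_k)\to(x^\infty,g_\infty,\xi_\infty)$.

For distinct $i,k\in\{1,2,\dots,\infty\}$, a direct computation gives

$$g_i-g_k-\langle\xi_k,x^i-x^k\rangle=\mu_i\Big(\langle a_i,y^i-y^k\rangle-\frac{\delta_i}2\Big)+\mu_k\Big(\frac{\delta_k}2-\rho_k^2\Big)-\mathbf 1_{\{i=k-1\}}\,\mu_k\rho_i^2,$$

where terms with the factor $\mu_\infty$ are zero. If $i<k$, the right hand side exceeds $\mu_i\delta_i/4$ by (11). If $i>k$, it is positive by (12). Theorem 1 therefore provides a convex $C^1$ function $g$ with $g'(x^k)=\xi_k$ for $1\le k\le\infty$.

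The equations $g'(0)+G^*\bar y=0$ and $G0=0$ show that $(0,\bar y)$ is a KKT pair. Finally, take $\lambda_{k-1}=\mu_k$. The definition of $\xi_k$, the identity $Gx^k=-\mu_ka_k$ and (10) say precisely that $z^k=(x^k,y^k)$ satisfies (5). □

**Lemma 2.** *Consider a finite chain with last point $y$ and cell $U$. Let $Z$ be the sum of $L$ and a compact convex set, with $\bar y\in Z\subset U$. By appending at most one point, we can make the last point arbitrarily close to $\Pi_{Z\cap C}(y)$, with a cell that still contains $Z$.*

**Proof.** If $y\in Z$, nothing needs to be appended. Otherwise put $\hat y=\Pi_{Z\cap C}(y)$, and let $y_\kappa$ minimize $D(\cdot,y)+\kappa\,d(\cdot,Z)^2$ over $C$. Then

$$D(y_\kappa,y)+\kappa\,d(y_\kappa,Z)^2\le D(\hat y,y).$$

By weak lower semicontinuity and the uniqueness of $\hat y$, we get $y_\kappa\rightharpoonup\hat y$ as $\kappa\to\infty$. Also $D(y_\kappa,\hat y)\le\langle H'(y)-H'(\hat y),y_\kappa-\hat y\rangle\to0$. So $y_\kappa\to\hat y$ in norm, and $y_\kappa\in U$ for large $\kappa$.

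There is a subgradient $a$ of $\kappa\,d(\cdot,Z)^2$ at $y_\kappa$ such that $H'(y)-H'(y_\kappa)-a\in N_C(y_\kappa)$. It vanishes on $L$, and

$$\langle a,y_\kappa-y'\rangle\ge\kappa\,d(y_\kappa,Z)^2\qquad(y'\in Z).$$

If $y_\kappa$ belonged to $Z$, then $a=0$, and testing the inclusion with $y\in C$ would give $y=y_\kappa\in Z$. Hence $\delta=\frac\kappa2\,d(y_\kappa,Z)^2>0$, and we append $(y_\kappa,a,\delta)$. □

### 5.2 Turning a chain

Define the *state* of $y\in Y$ as

$$S(y)=\big(H'(y)|_L,\ D(\bar y,y)\big)\in L^*\times\mathbb R.$$

The next result moves a chain through infinitely many directions while keeping its state almost constant.

**Proposition 3.** *Take $w_n\rightharpoonup0$ in $Y$, a compact convex neighborhood $P$ of $0$ in $L$, a state $S_0$ and $\varepsilon>0$. Put $Z_n=\bar y+L+[0,1]w_n$. Assume that, whenever $n$ and $n'$ have opposite parity,*

*a) $w_n$ and $w_{n'}$ are linearly independent modulo $L$, and $\bar y+P+[0,1]w_n+[0,1]w_{n'}\subset C$;*

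*b) if $y=\bar y+l+tw_n+t'w_{n'}$ with $l\in L$ and $t,t'\in[0,1]$, and $|S(y)-S_0|\le\varepsilon$, then $l\in\operatorname{int}P$ and $0<\max\{t,t'\}<1$.*

*Let $y^0\in Z_1$ satisfy $|S(y^0)-S_0|<\varepsilon$. Then $y^0$ starts an infinite chain whose weak accumulation points lie in $\bar y+L$. Moreover, there are indices $k_j\to\infty$, increasing indices $n_j$ of alternating parity, and points $p_j\in Z_{n_j}$, such that $|S(p_j)-S_0|<\varepsilon$ and $\|y^{k_j}-p_j\|\to0$.*

**Proof.** We build the chain in stages. At the start of stage $j$ we have a finite chain with last point $y=y^{k_j}$, whose cell contains $Z_n$ for $n=n_j$. We also have $p_j\in Z_n\cap C$ with $\|y-p_j\|\le1/j$, such that

$$D(y',y)\le D(p_j,y)\quad\Longrightarrow\quad|S(y')-S_0|<\varepsilon.\tag{13}$$

For $j=1$, take $n_1=1$ and $p_1=y^0$.

The cell is defined by finitely many strict inequalities, and $w_{n'}\rightharpoonup0$. Hence the cell contains $Q=Z_n+[0,1]w_{n'}$ for some $n'>n$ of opposite parity. For $0\le\theta\le\pi/2$, define

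$$Q_\theta=\bar y+L+\{tw_n+t'w_{n'}:\ t,t'\in[0,1],\ t\sin\theta\le t'\cos\theta\}.$$

These sets decrease from $Q_0=Q$ to $Q_{\pi/2}=Z_{n'}$. Write $\Pi_\theta=\Pi_{Q_\theta\cap C}$.

The set $\Gamma=\{y'\in Q:|S(y')-S_0|\le\varepsilon\}$ is compact by H1. By (b), it lies in the relatively open subset $O$ of $Q$ defined by $l\in\operatorname{int}P$ and $t,t'<1$. By (a), $O\subset C$.

Take $p\in\Gamma\cap Q_\theta$ and a small $\alpha>0$ with $\theta+\alpha\le\pi/2$. Rotating the coordinates $(t,t')$ of $p$ through an angle at most $\alpha$ gives a point of $Q_{\theta+\alpha}\cap C$ at distance $O(\alpha)$ from $p$. So $p^+=\Pi_{\theta+\alpha}(p)$ satisfies $D(p^+,p)=o(\alpha)$, uniformly in $p$ and $\theta$. By (3), $p^+\in O$ when $\alpha$ is small.

From $p^+$ one can then move inside $Q_{\theta+\alpha}\cap C$ in every direction of $L$ and in both directions $\pm(p^+-\bar y)$. By (4), $H'(p^+)-H'(p)$ vanishes on $L$ and on $p^+-\bar y$. Hence (2) gives

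$$S(p^+)=S(p)-\big(0,D(p^+,p)\big).\tag{14}$$

By (13), $|S(\Pi_0(y))-S_0|<\varepsilon$. Take $\alpha=\pi/(2J)$ with $J$ a large integer, and apply $\Pi_\alpha,\Pi_{2\alpha},\dots,\Pi_{\pi/2}$ successively to $\Pi_0(y)$. By (14) and induction, all the resulting points stay in $\Gamma$, and the state changes by $J\,o(1/J)$ in total. Thus, for large $J$, the final point $p_{j+1}\in Z_{n'}\cap C$ satisfies $|S(p_{j+1})-S_0|<\varepsilon$.

Now apply Lemma 2 successively to $Q_0,Q_\alpha,\dots,Q_{\pi/2}$. Since the projections are continuous, we can keep all new points within $1/j$ of $Q$ and bring the last point arbitrarily close to $p_{j+1}$. By (3), this gives the induction hypothesis for $j+1$, with $n_{j+1}=n'$.

If the chain were finite, its last point would be the norm limit of $\{p_j\}$. It would lie in $\bar y+L$ and have a state within $\varepsilon$ of $S_0$, contradicting (b). So the chain is infinite. It is bounded, and the points added in stage $j$ lie within $1/j$ of $Z_{n_j}+[0,1]w_{n_{j+1}}$. Its weak accumulation points therefore lie in $\bar y+L$. □

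### 5.3 The two counterexamples

**Proposition 4.** *If $K^*$ is not locally compact, then for every $r>1$ there is an exact run with $m=1$ whose multipliers converge weakly but not in norm.*

**Proof.** Take $y_n\rightharpoonup\bar y$ in $K^*$ with $\inf_n\|y_n-\bar y\|>0$. Put $w_n=(y_n-\bar y)/2$ and $L=\{0\}$. Passing to a basic subsequence (Bessaga–Pełczyński), we obtain $c>0$ such that

$$\|tw_n+t'w_{n'}\|\ge c\max\{|t|,|t'|\}\qquad(n\ne n').$$

Condition (a) of Proposition 3 then holds, by convexity of $K^*$.

Choose $\varepsilon>0$ so small that $D(\bar y,y)\le3\varepsilon$ implies $\|y-\bar y\|<c$. Then (b) holds with $S_0=2\varepsilon$, and some $y^0\in Z_1$ has $D(\bar y,y^0)=2\varepsilon$. The resulting chain converges weakly to $\bar y$. It does not converge in norm, because $D(\bar y,p_j)>\varepsilon$. Lemma 1 completes the proof. □

**Proposition 5.** *If $(K,r)$ does not have property* (W)*, then there is an exact run with $m=2$ whose multipliers do not converge weakly.*

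**Proof.** There are $y_n\rightharpoonup b_0$ in $K^*$ and $\zeta\in K^*$ such that $\langle h'(y_n)-h'(b_0),\zeta\rangle$ has a nonzero limit. Put $v_n=y_n-b_0$. We may suppose that $\inf_n\|v_n\|>0$.

By H3 and the Arzelà–Ascoli theorem, we may also suppose that the functions $h(b_0+s\zeta+tv_n)$ converge to a function $\beta(s,t)$, locally uniformly together with their first derivatives. For $(s,t)\ne(0,0)$ we have $\liminf_n\|s\zeta+tv_n\|>0$, so $\beta$ is strictly convex by (3). Thus $c=\partial\beta/\partial s$ is continuous and strictly increasing in $s$. Moreover, $c(0,1)\ne c(0,0)$.

*Step 1: a level curve of $c$ inside the cone.* Fix $s_0>0$ with $c(s_0,1)\ne c(s_0,0)$. Fix $\kappa>0$ such that

$$c(0,t)+\kappa\le c(s_0,t)\le c(2s_0,t)-\kappa\qquad(0\le t\le1).$$

Choose $0<t_1<t_2\le1$ such that $c(s_0,t_1)\ne c(s_0,0)$ and the oscillation of $c(s_0,\cdot)$ on $[0,t_2]$ is less than $\kappa$. Both points can be found just to the right of the largest initial interval on which $c(s_0,\cdot)$ is constant. Put $c_1=c(s_0,t_1)$. For each $t\in[0,t_2]$, the equation $c(s,t)=c_1$ has a unique solution $s(t)$, and this solution lies in $(0,2s_0)$.

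We now normalize. Put $b=b_0+s_0\zeta$, and replace $\zeta$ by $s_0\zeta$ and $v_n$ by $t_2v_n$. Redefine $\beta(s,t)=\lim_nh(b+s\zeta+tv_n)$, and redefine $c$, $c_1$, $t_1$ and $s(\cdot)$ accordingly. Then

$$b+s\zeta+tv_n\in K^*\qquad(|s|\le1,\ 0\le t\le1),\tag{15}$$

and $|s(t)|<1$ on $[0,1]$. Furthermore, $0<t_1<1$, $s(t_1)=0$ and $s(0)\ne0$.

*Step 2: the Bregman distance along the curve.* For $X=(s,t)$, put

$$\mathcal E(X)=\lim_nD_h(b,\,b+s\zeta+tv_n)=\beta(0,0)-\beta(X)+\nabla\beta(X)\cdot X,$$

and let $E(t)=\mathcal E(s(t),t)$. Take $X=(s(t),t)$ and $X'=(s(t'),t')$ with $0\le t<t'\le1$. Then $\nabla\beta(X')-\nabla\beta(X)=(0,\gamma)$, where $\gamma>0$ by strict monotonicity. Strict convexity gives

$$\mathcal E(X')-\mathcal E(X)>[\nabla\beta(X')-\nabla\beta(X)]\cdot X=\gamma t\ge0.$$

So $E$ is strictly increasing on $[0,1]$.

*Step 3: exchange between the two constraints.* In $Y=B^*\times B^*$, take

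$$\bar y=(b,b),\qquad L=\mathbb R\zeta\times\mathbb R\zeta,\qquad P=[-1,1]\zeta\times[-1,1]\zeta.$$

Put $w_n=(v_n,0)$ for odd $n$, and $w_n=(0,v_n)$ for even $n$. By (15), condition (a) of Proposition 3 holds for large indices. For $n$ odd and $n'$ even, the points in condition (b) are

$$y=(b+s\zeta+tv_n,\ b+s'\zeta+t'v_{n'}),\qquad t,t'\in[0,1].$$

As $n,n'\to\infty$, their states converge, locally uniformly in the parameters, to

$$\big(c(s,t),\ c(s',t'),\ \mathcal E(s,t)+\mathcal E(s',t')\big).$$

Take $S_0=(c_1,c_1,E(t_1)+E(0))$. By Step 2, the limit can equal $S_0$ only if $s=s(t)$, $s'=s(t')$ and $0<\max\{t,t'\}\le t_1$. If in addition $t'=0$, then $t=t_1$ and $s=0$. If instead $t=0$, then $s=s(0)$.

By H1, a bound on the state gives a bound on $s$ and $s'$ that is independent of $n$ and $n'$. A compactness argument therefore provides $\varepsilon>0$ such that, for large $n$ and $n'$, the inequality $|S(y)-S_0|\le\varepsilon$ implies the conclusion of (b) and also

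$$|s|<\tfrac13|s(0)|\ \text{ if }t'=0,\qquad|s-s(0)|<\tfrac13|s(0)|\ \text{ if }t=0.\tag{16}$$

The states of the points $(b+t_1v_n,\ b+s(0)\zeta)$ tend to $S_0$. So Proposition 3 applies after we discard a sufficiently large even number of initial terms.

By (16), the first components of the $p_j$ with $n_j$ odd have a weak accumulation point $b+s\zeta$ with $|s|\le\frac13|s(0)|$. Those with $n_j$ even have one with $|s|\ge\frac23|s(0)|$. Hence the chain has two distinct weak accumulation points, and Lemma 1 completes the proof. □

## 6 Convergence analysis of Algorithms I and II

We return to the setting of Section 3, in which the cones may differ from one constraint to another.

**Theorem 3.** *Let $\{(x^k,y^k)\}$ be a run.*

*i) If each $(K_j,r_j)$ has property* (W)*, then $\{y^k\}$ converges weakly to a KKT multiplier.*

*ii) If each $K_j^*$ is locally compact, then this convergence is in norm.*

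*iii) If $f$ satisfies H5, then $\{x^k\}$ converges weakly to a solution of (1), whatever the cones.*

**Proof.** Let $(x,y)$ and $(x',y')$ be weak accumulation points of the run. By Proposition 2 they are KKT pairs, and hence so is $(x,y')$. Therefore

$$D_F((x,y),z^k)-D_F((x,y'),z^k)=H(y)-H(y')-\langle H'(y^k),y-y'\rangle$$

converges. By Proposition 2(ii) and H3, $\langle H'(\tilde y^k),y-y'\rangle$ converges too.

Now $\tilde y^k$, $y$ and $y'$ all belong to $C$. Property (W), applied along the two subsequences, gives $\langle H'(y)-H'(y'),y-y'\rangle=0$. Hence $y=y'$, which proves (i).

Under the hypothesis of (ii), item (i) applies by Proposition 1, and $\{\tilde y^k\}$ lies in a norm compact set. This proves (ii). For (iii), compare $(x,y')$ with $(x',y')$ in the same way, using H5 in place of (W). □

Fix a uniformly convex and uniformly smooth space $B$, a closed convex cone $K\subset B$ and $r>1$. A *$(K,r)$-run* is a run in which $B_j=B$, $K_j=K$ and $r_j=r$ for all $j$. The number $m$, the space $B_0$, the data, the function $f$, the starting point and the bounded sequence $\{\lambda_k\}$ are arbitrary, subject to the assumptions of Section 3.

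**Theorem 4.**

*i) The multipliers of every $(K,r)$-run converge weakly if and only if $(K,r)$ has property* (W).

*ii) The multipliers of every $(K,r)$-run converge in norm if and only if $K^*$ is locally compact.*

**Proof.** Combine Theorem 3 with Propositions 5 and 4. □

**Corollary 1.** *Suppose that each $B_j$ is a Sobolev space as in Section 4, with order $\ell_j\ge1$ and exponent $p_j$. Suppose also that $K_j$ satisfies* (S) *and that $r_j=p_j/(p_j-1)$. Then the multipliers of every run converge weakly to a KKT multiplier $\bar y$. Moreover, $h_{r_j}'(y_j^k)\to h_{r_j}'(\bar y_j)$ strongly in $W^{\ell_j,t}_{\rm loc}$ for all $1\le t<p_j$.*

**Proof.** The first claim follows from Theorems 2 and 3. For the second, apply Theorem 2 to $\{\tilde y_j^k\}$, and use Proposition 2(ii) and H3. □

**Corollary 2.** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $\ell\ge0$ an integer. Take $1<p<\infty$ and $q=p/(p-1)$, and let $K$ be the cone of nonnegative functions in $B=W^{\ell,p}(\Omega)$.*

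*i) If $\ell p>d$, then the multipliers of every $(K,r)$-run converge in norm, for every $r$.*

*ii) If $\ell p\le d$, then for every $r$ there is a $(K,r)$-run whose multipliers do not converge in norm.*

*iii) If $\ell p\le d$, and either $\ell\ge1$ or $p=2$, then the multipliers of every $(K,r)$-run converge weakly if and only if $r=q$.*

*iv) If $\ell=0$ and $p\ne2$, then for every $r$ there is a $(K,r)$-run whose multipliers do not converge weakly.*

**Proof.** We apply Theorem 4 in each case.

i) For $y\in K^*$ we have $|\langle y,u\rangle|\le\langle y,1\rangle\|u\|_\infty$. The unit ball of $B$ is totally bounded in the supremum norm. So a weakly convergent sequence in $K^*$ converges uniformly on that ball, and $K^*$ is locally compact.

ii) Let $\{\phi_n\}$ be a nonnegative approximate identity at a point of $\Omega$. Point evaluation is unbounded on $B$, so $\|\phi_n\|_{B^*}\to\infty$. The unit vectors $\phi_n/\|\phi_n\|_{B^*}\in K^*$ tend to zero on the dense subspace $C^\infty(\overline\Omega)$, and hence weakly. Thus $K^*$ is not locally compact.

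iii) The pair $(K,q)$ has property (W), by Theorem 2 when $\ell\ge1$ and trivially in $L^2$. By the proof of (ii) and Proposition 1, no other exponent has it.

iv) Let $y_n$ oscillate ever faster between 0 and 2, in equal proportions, on a cube $Q$ compactly contained in $\Omega$, and let $y_n=1$ elsewhere. Then $y_n\rightharpoonup1$. However, $h_r'(y_n)$ tends weakly to a positive multiple of $\mathbf 1_{\Omega\setminus Q}+2^{q-2}\mathbf 1_Q$, whereas $h_r'(1)$ is constant. Since $K^*$ spans $L^q$, property (W) fails. □

**Remark.** Property (W) depends on the cone and not only on the space. In $W^{\ell,p}$ with $\ell\ge1$, $p\neq2$ and the usual norm, it holds for the nonnegative cone when $r=q$. By the example of Section 4, it fails for $K=\{0\}$ and every $r$. In $L^p(0,1)$ with $p\ne2$, it fails for the nonnegative cone. It holds, with $r=q$, for $K=\{u:\int_0^tu\ge0\text{ for all }t\}$. Indeed, the dual of this cone consists of the nonnegative nonincreasing functions, and weakly convergent sequences of such functions converge almost everywhere.

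We finish by comparing these results with Theorem 6(ii) of [11]. Its two cases satisfy H5 on the whole dual space, so they are contained in Theorem 3. Proposition 1 and Theorem 4 show that the exponents prescribed there cannot be changed, for problems with several constraints, unless the dual cone is locally compact. Theorem 3(i) also shows that the multipliers do not need H5 for the primal regularization.

We have not decided whether (W) remains necessary when only one constraint is allowed. Nor have we decided whether the counterexamples can be realized with differentiable data and constant $\lambda_k$. The convergence assertions of Theorem 3 and Corollary 1 hold for every $m$ and every bounded sequence $\{\lambda_k\}$.
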